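# A Local Factorial Threshold for Regular Sampling Schedules in Zeroth-Order Proximal BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many random directions Gaussian or spherical smoothing needs if a derivative-free proximal BFGS method is to keep its curvature condition. The objective is an $\ell_1$ term plus a strongly convex black-box function with Lipschitz gradient and Hessian. Its minimizer has $r\ge1$ nonzero entries and satisfies strict complementarity. The method starts on the optimal support with an accurate point, Hessian approximation and gradient estimate. It draws $N_k$ new directions at iteration $k$, where the schedule is prescribed, nondecreasing, and regular in a sense that covers constant, polynomial, geometric and factorial growth. The sampling radii are at most of order $N_k^{-1/4}$. We prove that the curvature condition fails at some iteration, with probability bounded away from zero, unless $\sum_k(N_{k-1}/N_k)^{r/2}<\infty$. Conversely, if this sum is small, then with high probability the condition always holds and the iterates converge Q-superlinearly. The critical growth is therefore $(k!)^{2/r}$. In this setting, these results answer a question of Liu and Fan.

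**Keywords.** Derivative-free optimization, proximal BFGS method, curvature condition, randomized smoothing, lower bounds.

## 1. Introduction

Sparse estimation with a simulated or otherwise inaccessible loss leads to the problem
$$
\min_{x\in\mathbb R^n}F(x)=f(x)+h(x),\qquad h(x)=\zeta\|x\|_1,\tag{1.1}
$$
where $\zeta>0$ and only values of $f$ can be observed. A zeroth-order proximal BFGS method estimates $\nabla f(x_k)$ by a vector $g_k$ and builds a Hessian approximation from $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The update preserves positive definiteness exactly when the *curvature condition*
$$
y_k^\top s_k>0\tag{1.2}
$$
holds.

Common choices for $g_k$ are finite differences, Gaussian smoothing [13] and spherical smoothing [8]. Berahas et al. [2] bounded the number of samples that makes one such estimate accurate. Dennis and Walker [6] gave a local theory of quasi-Newton methods with inaccurate data. Bollapragada and Wild [3] stabilized the pairs $(s_k,y_k)$ by common random numbers and skipping. Xie et al. [17] and Shi et al. [16] did so by lengthening the differencing interval, and Menickelly et al. [12] treated the absence of common random numbers. Pasupathy et al. [14] matched the growth of sample sizes to the speed of a general recursion.

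The closest work is that of Liu and Fan [11]. They proposed a zeroth-order proximal Newton-type framework and gave sampling numbers $N_k$ that suffice for (1.2) with probability $1-\nu$. For Gaussian smoothing, their bound is of order
$$
\frac{n^2}{\nu}+\frac n{\nu\mu^2}\left(\frac{\|\nabla f(x_k)\|}{\min\{\|s_{k-1}\|,\|s_k\|\}}\right)^2,
$$
where $\mu$ is the modulus of strong convexity [11, Theorem 6.4]. They left lower bounds as an open problem [11, Section 6.1]. Their sufficient condition also cannot be used to choose $N_k$, because $s_k$ is known only after the samples have been drawn. We know of no earlier lower bound for (1.2) along a run of the method.

**Contributions.** Our results are local. They concern strongly convex $f$, a strictly complementary minimizer with $r\ge1$ nonzero entries, independent directions, and nondecreasing schedules fixed in advance (Assumptions 1.1, 1.2 and 2.1). The lower bounds also need a regular schedule (Assumption 2.2).

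First, we prove a lower bound for both smoothing schemes. Let $\nu$ be small, and let the initial error, measured by (2.4), be at most $\nu$. If (1.2) holds for all $k\le K$ with probability at least $1-\nu$, then
$$
N_{K-1}\ge\|x_0-x^\star\|^{-2}\,(cK/\nu)^{2K/r}.
$$
For an infinite run, $\sum_k(N_{k-1}/N_k)^{r/2}$ must converge. Thus constant, polynomial and geometric schedules are insufficient, however large $N_0$ is. The exponent depends on the sparsity of the solution and not on $n$. See Section 4.

Second, we bound the failure probability by a constant times the sum of the initial error and this series. When the series converges, the iterates converge Q-superlinearly outside an event obeying the same bound. No skipping, damping or lengthening is used, and the BFGS matrices are not assumed to be bounded. See Section 3.

Third, the two bounds identify $(k!)^{2/r}$ as the critical growth, including the borderline case (Corollary 4.4). Forward differences keep (1.2) with $n+1$ values per gradient estimate.

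The exponent has a simple informal explanation. Since $\nabla f(x^\star)\ne0$, the sampling error remains of order $N_k^{-1/2}$ near the solution. A fast method catches up with this error (cf. [14]), so $x_k$ is spread over an $r$-dimensional region of radius $N_{k-1}^{-1/2}$. With probability about $(N_{k-1}/N_k)^{r/2}$, it lands within $N_k^{-1/2}$ of $x^\star$, and the next pair is dominated by noise. The main work is to show that BFGS, whose matrices are built from the same noisy data, stays stable and catches up often enough.

**Notations and assumptions.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\hat s=s/\|s\|$, and $\mathbf 1_{\mathcal A}$ for the indicator of an event. The positive constants $c,C$ may change from line to line. They depend only on $n,f,\zeta$ and on the parameters $c_1,\Lambda$ introduced below. Constants hidden in $\mathcal O(\cdot)$ depend only on $r$.

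**Assumption 1.1.** We have $n\ge2$ and $\mu I\preceq\nabla^2f\preceq L_fI$ with $\mu>0$. The Hessian is $L_H$-Lipschitz continuous.

**Assumption 1.2.** The minimizer $x^\star$ of (1.1) has exactly $r\ge1$ nonzero entries, and $|[\nabla f(x^\star)]_i|<\zeta$ whenever $[x^\star]_i=0$. The initial point $x_0\ne x^\star$ lies in the subspace $S$ of vectors that vanish outside the support of $x^\star$.

Throughout, $p=r+1$ and $q=\min\{1,r/2\}$.

## 2. A Zeroth-Order Proximal BFGS Method with Smoothing

The gradient estimate is
$$
g_k=\frac{\kappa}{N_k}\sum_{i=1}^{N_k}\frac{f(x_k+\Delta_ku_{k,i})-f(x_k)}{\Delta_k}\,u_{k,i},\tag{2.1}
$$
where all directions $u_{k,i}$ are independent. For Gaussian smoothing they are standard normal and $\kappa=1$. For spherical smoothing they are uniform on the unit sphere and $\kappa=n$.

We use (2.1) in the framework of [11], with exact subproblem solutions and unit initial step size.

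**Algorithm 1.** Given $x_0$, $H_0\succ0$, $c_1\in(0,1/2)$, $c_2>0$ and $\beta\in(0,1)$, perform the following steps for $k=0,1,\dots$

1. Compute $g_k$ by (2.1).
2. If $k\ge1$ and $y_{k-1}^\top s_{k-1}\le0$, declare a *failure at index $k-1$* and stop. Otherwise, for $k\ge1$, set
$$
H_k=H_{k-1}+\frac{y_{k-1}y_{k-1}^\top}{y_{k-1}^\top s_{k-1}}-\frac{H_{k-1}s_{k-1}s_{k-1}^\top H_{k-1}}{s_{k-1}^\top H_{k-1}s_{k-1}}.\tag{2.2}
$$
3. Let $d_k$ minimize $g_k^\top d+\frac12d^\top H_kd+h(x_k+d)$.
4. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
$$
F(x_k+td_k)-F(x_k)\le c_1t\big(g_k^\top d_k+h(x_k+d_k)-h(x_k)\big)+nc_2\Delta_k^2.\tag{2.3}
$$
5. Set $s_k=t_kd_k$ and $x_{k+1}=x_k+s_k$.

Let $\mathcal P(K)$ be the probability of a failure at some index $k\le K$, and let $\mathcal P(\infty)$ be its limit. What an implementation does after the first failure has no effect on these numbers.

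Fix $\Lambda\ge4$ and write $Q_k=N_k/N_{k-1}$.

**Assumption 2.1.** The sequences $\{N_k\}$ and $\{\Delta_k\}$ are deterministic, $Q_k\ge1$, and $0<\Delta_k\le\Lambda N_k^{-1/4}$.

**Assumption 2.2.** The schedule is *regular*: $Q_j\le\Lambda Q_k$ whenever $1\le j\le k+1$.

The bound on $\Delta_k$ keeps the bias of (2.1) within the order of its standard deviation. Regularity says that the growth factors are nondecreasing up to a constant and have no abrupt jumps. It holds for constant and geometric schedules, and, with a suitable $\Lambda$, for polynomial schedules and powers of factorials.

We measure the initial error by
$$
\rho=D+\|H_0-\nabla^2f(x^\star)\|+(N_0D^2)^{-r/2},\qquad D=\|x_0-x^\star\|.\tag{2.4}
$$
Put $\sigma_k=N_k^{-1/2}$, $\theta_k=\sigma_k/\sigma_{k-1}\le1$ and $\rho_k=2^{-k}\rho$. All lemmas below use Assumptions 1.1, 1.2 and 2.1 and require $\rho\le\rho_0$. The constant $\rho_0\in(0,1)$ is chosen last. Note that $\sigma_k\le\rho$.

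### 2.1. Restriction to the optimal support

The *restricted run* is Algorithm 1 with the same directions, but with $h$ replaced by the function that equals $\zeta\,\mathrm{sign}(x^\star)^\top x$ on $S$ and $+\infty$ elsewhere. We analyze this run and transfer the conclusions by Lemma 2.4.

Choose $R\in\mathbb R^{n\times r}$ with range $S$ and $R^\top\nabla^2f(x^\star)R=I$. Define
$$
\varphi(w)=f(x^\star+Rw)+\zeta\,\mathrm{sign}(x^\star)^\top(x^\star+Rw),
$$
so that $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=I$. In the restricted run, write $x_k=x^\star+Rw_k$ and
$$
e_k=\nabla\varphi(w_k),\quad \xi_k=R^\top(g_k-\nabla f(x_k)),\quad W_k=(R^\top H_kR)^{-1},\quad E_k=I-W_k.
$$
The norms $\|e_k\|$ and $\|x_k-x^\star\|$ agree up to constant factors.

From now on, $d_k$ and $s_k$ are expressed in the coordinates $w$, and $y_k=R^\top(g_{k+1}-g_k)$. This does not change $y_k^\top s_k$, and $W_k^{-1}$ obeys (2.2) in $\mathbb R^r$. We have
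$$
d_k=-W_k(e_k+\xi_k),\qquad e_{k+1}=e_k+s_k+\omega_k(s_k),\qquad y_k=s_k+\omega_k(s_k)+\xi_{k+1}-\xi_k.\tag{2.5}
$$
Here $\omega_k(d)=\nabla\varphi(w_k+d)-e_k-d$ vanishes at $0$ and is $C\|e_k\|$-Lipschitz on the ball $\|d\|\le3\|e_k\|$.

Let $\mathcal F_k$ be generated by the directions of iterations $0,\dots,k-1$. We write $\mathbb P_k$ and $\mathbb E_k$ for conditioning on $\mathcal F_k$.

We need the multivariate Berry–Esseen theorem [1]. Let $V_1,\dots,V_N$ be i.i.d. in $\mathbb R^r$, with mean zero and identity covariance. Then, on every convex set, the law of $N^{-1/2}\sum_iV_i$ differs from the standard normal law by at most $400r^{1/4}N^{-1/2}\mathbb E\|V_1\|^3$.

**Lemma 2.3.** There is a neighborhood $\mathcal V$ of $x^\star$ such that the following hold whenever $x_k\in\mathcal V$.

(i) $\mathbb E_k\|g_k-\nabla f(x_k)\|^p\le C\sigma_k^p$.

(ii) For all $z\in\mathbb R^r$ and $t>0$,
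$$\mathbb P_k(\|\xi_k-z\|\le t)\le C\big(t/(\sigma_k+\|z\|)\big)^r+C\sigma_k.$$

(iii) For each $L$ there is $c_L>0$ such that, if $\|z\|\le L\sigma_k$ and $0<t\le\sigma_k$, then
$$\mathbb P_k(\|\xi_k-z\|\le t)\ge c_L(t/\sigma_k)^r-C\sigma_k.$$

*Proof.* Conditionally, $g_k$ is an average of i.i.d. vectors, each bounded by $C(1+\|u\|^3)$. In their Taylor expansion, the term of order $\Delta_k$ is odd in $u$. Hence their mean is within $C\Delta_k^2\le C\sigma_k$ of $\nabla f(x_k)$. The Marcinkiewicz–Zygmund inequality now gives (i).

Put $v=\nabla f(x^\star)$, which is nonzero because $r\ge1$. As $(x_k,\Delta_k)\to(x^\star,0)$, the covariance of one sample converges to
$$
\|v\|^2I+vv^\top\qquad\text{or}\qquad \tfrac n{n+2}\|v\|^2I+\tfrac{n-2}{n+2}vv^\top
$$
in the Gaussian and spherical cases, respectively. Both limits are positive definite.

Up to an error $C\sigma_k$ on balls, we may therefore replace $\xi_k$ by a normal vector whose mean has norm at most $C\sigma_k$ and whose covariance lies between $c\sigma_k^2I$ and $C\sigma_k^2I$. Its density at $w$ is at most $C(\sigma_k+\|w\|)^{-r}$. This gives (ii) for $t\le(\sigma_k+\|z\|)/2$, and (ii) is trivial otherwise. On the ball of radius $(L+1)\sigma_k$, the density is at least $\sigma_k^{-r}$ times a positive constant depending on $L$. This gives (iii). ∎

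Every iterate to which we apply this lemma lies within $C\rho$ of $x^\star$, and hence in $\mathcal V$.

**Lemma 2.4.** Fix $L\ge1$ and let $\rho_0$ be small enough, depending on $L$. There is an event $\Omega_0$ with $\mathbb P(\Omega_0)\le C\rho$ outside which the following holds. Suppose that the restricted run computes $d_j$ and satisfies
$$
\|E_i\|\le\tfrac14,\qquad\|\xi_i\|\le\|e_i\|,\qquad\sigma_i\le L\|e_i\|\qquad(0\le i\le j),
$$
$$
\|e_i\|\le\tfrac1{10}\min\{\|e_{i-1}\|,\|s_{i-1}\|\}\qquad(1\le i\le j).
$$
Then it has the same $x_i$ and $g_i$ as the original run for $i\le j+1$.

*Proof.* Let $\Omega_0$ be the event that, for some $i$, the restricted run has $x_i\in\mathcal V$ and $\|g_i-\nabla f(x_i)\|>\sigma_i\rho_i^{-1/2}$. Chebyshev's inequality gives $\mathbb P(\Omega_0)\le C\sum_i\rho_i\le C\rho$.

The hypotheses imply $\|e_i\|+\sigma_i\le C\rho_i$. Outside $\Omega_0$, it follows that $\|g_i-\nabla f(x^\star)\|\le C\sqrt\rho$ for $i\le j$. Also, $\|d_i\|\le\frac52\|e_i\|\le\frac14\|s_{i-1}\|$ for $1\le i\le j$.

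Let $J$ select the coordinates outside the support. Put $T_i=JH_iR$ and $B_i=W_i^{-1}$. By (2.2),
$$
T_{i+1}=T_i\Big(I-\frac{s_is_i^\top B_i}{s_i^\top B_is_i}\Big)+\frac{J(g_{i+1}-g_i)y_i^\top}{y_i^\top s_i}.
$$
For $i<j$, both $B_i$ and $B_{i+1}$ have condition number at most $5/3$, and $y_i=B_{i+1}s_i$. Thus $\|T_{i+1}\|\le3\|T_i\|+C\sqrt\rho/\|s_i\|$, and
$$
\|T_{i+1}\|\|d_{i+1}\|\le\tfrac34\|T_i\|\|d_i\|+C\sqrt\rho.
$$
Consequently $\|T_id_i\|\le C\sqrt\rho$ for $i\le j$.

By strict complementarity, the entries of $g_i+H_iRd_i$ outside the support have absolute value less than $\zeta$. Moreover, $x_i$ and $x_i+Rd_i$ have the signs of $x^\star$. Hence $Rd_i$ solves the original subproblem, and the two line searches agree. The claim follows by induction on $i$. ∎

### 2.2. One step near the minimizer

Let $\Pi_k=I-\hat s_k\hat s_k^\top$. The inverse form of (2.2) is
$$
W_{k+1}=\Big(I-\frac{s_ky_k^\top}{y_k^\top s_k}\Big)W_k\Big(I-\frac{y_ks_k^\top}{y_k^\top s_k}\Big)+\frac{s_ks_k^\top}{y_k^\top s_k}.
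$$
If $y_k=s_k$, this gives $E_{k+1}=\Pi_kE_k\Pi_k$. If $\|E_k\|\le1$, the right-hand side is $\mathcal O(1/\|s_k\|)$-Lipschitz in $y_k$ on the ball $\|y_k-s_k\|\le\|s_k\|/2$. On this ball, (1.2) holds and
$$
\gamma_{k+1}:=\|E_{k+1}-\Pi_kE_k\Pi_k\|=\mathcal O\big(\|y_k-s_k\|/\|s_k\|\big).\tag{2.6}
$$

We track $E_k$ through a positive semidefinite majorant. Define
$$
U_0=\|E_0\|I,\qquad U_{k+1}=\Pi_kU_k\Pi_k+\gamma_{k+1}I,\qquad\psi_k=\operatorname{tr}U_k,\qquad a_k=\hat s_k^\top U_k\hat s_k.
$$
Then $-U_k\preceq E_k\preceq U_k$, so $\|E_k\|\le\psi_k$. Moreover,
$$
\psi_{k+1}=\psi_k-a_k+r\gamma_{k+1}.\tag{2.7}
$$

The typical and the realized relative errors are
$$
\varepsilon_k=\sigma_k/\|e_k\|,\qquad\chi_k=\|\xi_k\|/\|e_k\|,
$$
with $\varepsilon_k=\infty$ if $e_k=0$. Fix a sufficiently small $\delta>0$, depending only on $r$ and $c_1$. Let $\mathcal A_0$ be the sure event, put $\psi_{-1}=0$, and define
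$$
\mathcal B_k=\mathcal A_k\cap\{\varepsilon_k\le\delta,\ \psi_{k-1}\le\delta\},\qquad\mathcal A_{k+1}=\mathcal B_k\cap\{\chi_k\le\delta\}.
$$
Both $\mathcal A_k$ and $\mathcal B_k$ belong to $\mathcal F_k$.

**Lemma 2.5.** On $\mathcal A_{k+1}$ there is no failure at an index below $k$, and
$$
t_k=1,\qquad\psi_k=\mathcal O(\delta),\qquad\|s_k+e_k\|+\|e_{k+1}\|=\mathcal O(\delta)\|e_k\|.\tag{2.8}
$$
In particular, $\|e_k\|\le C\rho_k$ on $\mathcal A_k$. For $k\ge1$, on $\mathcal A_{k+1}$,
$$
\gamma_k\le C(\chi_{k-1}+\chi_k+\rho_k).\tag{2.9}
$$

*Proof.* We use induction. Initially $\psi_0\le C\rho\le\delta$. For $k\ge1$, the previous steps give $\|s_{k-1}\|\ge\|e_{k-1}\|/2$ and $\|e_i\|\le\|e_{i-1}\|/20$ for $1\le i\le k$. By (2.5),
$$
\|y_{k-1}-s_{k-1}\|/\|s_{k-1}\|\le2(\chi_{k-1}+\chi_k)+C\rho_k\le5\delta.
$$
Thus index $k-1$ does not fail, and (2.6) gives (2.9) and $\psi_k\le\delta+r\gamma_k=\mathcal O(\delta)$. The constants do not accumulate, because $\psi_{k-1}\le\delta$ is part of the event.

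Now (2.5) gives $\|d_k+e_k\|=\mathcal O(\delta)\|e_k\|$. Therefore
$$
\varphi(w_k+d_k)-\varphi(w_k)=\big(-\tfrac12+\mathcal O(\delta)\big)\|e_k\|^2,\qquad(e_k+\xi_k)^\top d_k=(-1+\mathcal O(\delta))\|e_k\|^2.
$$
Since $c_1<1/2$, the unit step is accepted. The bound on $e_{k+1}$ follows from (2.5). ∎

The error $\xi_k$ affects both the gradient estimate and the matrix $W_k$. Nevertheless, $e_{k+1}$ is almost an isometric image of $\xi_k$.

**Lemma 2.6.** On $\mathcal A_k\cap\{e_k\ne0\}$ there is an $\mathcal F_k$-measurable vector $z_k$ such that $\tau_k:=\|z_k\|/\|e_k\|=\mathcal O(\delta)$ and
$$
\tau_0\le C\rho,\qquad\tau_k\le C(\psi_{k-1}+\chi_{k-1}+\rho_k)\quad(k\ge1).\tag{2.10}
$$
If $\|\xi_k\|\le\|z_k\|+2\delta\|e_k\|$, and in particular on $\mathcal A_{k+1}$, then no index below $k$ fails, (2.8) holds, and
$$
\|e_{k+1}-(z_k-\xi_k)\|\le\tfrac1{10}\|z_k-\xi_k\|.\tag{2.11}
$$

*Proof.* Condition on $\mathcal F_k$. Regard $E_k$ and $d_k$ as functions of $\xi_k=\xi$ on the ball $\|\xi\|\le\|e_k\|$. For $k\ge1$, Lemma 2.5 shows that $\|e_k\|$ and $\|y_{k-1}-s_{k-1}\|$ are $\mathcal O(\delta)\|s_{k-1}\|$ throughout this ball. Hence index $k-1$ does not fail, $\psi_k=\mathcal O(\delta)$, and $E_k(\xi)$ is $\mathcal O(\delta/\|e_k\|)$-Lipschitz. For $k=0$, the matrix is constant.

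It follows that
$$
\Psi(\xi)=E_k(\xi)(e_k+\xi)+\omega_k(d_k(\xi))
$$
is $\mathcal O(\delta)$-Lipschitz and has norm $\mathcal O(\delta)\|e_k\|$. So $\Psi$ is a $\frac1{10}$-contraction of the ball. Let $z_k$ be its fixed point. Then
$$
\|z_k\|\le2\|\Psi(0)\|\le2\big(\|E_k(0)\|+C\|e_k\|\big)\|e_k\|,
$$
which gives (2.10) by (2.5) and (2.6).

Under the stated bound on $\xi_k$, we have $\chi_k=\mathcal O(\delta)$. The last paragraph of the proof of Lemma 2.5 then gives (2.8). Finally, (2.5) gives $e_{k+1}=\Psi(\xi_k)-\xi_k$. The left-hand side of (2.11) is therefore $\|\Psi(\xi_k)-\Psi(z_k)\|$. ∎

We set $z_k=0$ and $\tau_k=0$ when $e_k=0$. By (2.11),
$$
\|e_{k+1}\|/\|e_k\|\le2(\tau_k+\chi_k)\qquad\text{on }\mathcal A_{k+1}.\tag{2.12}
$$

### 2.3. A summability estimate of Dennis–Moré type

The classical potentials of [4, 5] bound sums of squared Dennis–Moré ratios. We need a power strictly below $r$. We obtain it from the fact that, without noise, the next step is nearly parallel to $E_ks_k$.

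**Lemma 2.7.** On $\mathcal A_{k+2}$,
$$
\hat s_{k+1}^\top U_k\hat s_{k+1}\le2(a_k+a_{k+1}),\qquad\tau_k\le C_1(a_k+a_{k+1}+\chi_k+\rho_k),\tag{2.13}
$$
where $C_1\ge1$ is a constant. Moreover, for every $m\ge0$,
$$
\sum_{k=0}^m\mathbf 1_{\mathcal A_k}\tau_k^q\le C\Big(\rho^q+\sum_{k=0}^{m-1}\mathbf 1_{\mathcal A_{k+1}}\chi_k^q\Big).\tag{2.14}
$$

*Proof.* Write $\hat s_{k+1}=\Pi_k\hat s_{k+1}+(\hat s_k^\top\hat s_{k+1})\hat s_k$. Since $\Pi_kU_k\Pi_k\preceq U_{k+1}$, the first inequality follows. Polarization and $-U_k\preceq E_k\preceq U_k$ then give
$$
|\hat s_{k+1}^\top E_k\hat s_k|\le\tfrac12\big(\hat s_{k+1}^\top U_k\hat s_{k+1}+a_k\big)\le\tfrac32(a_k+a_{k+1}).
$$
Because $W_k$ and $E_k$ commute, (2.5) with $t_k=1$ implies
$$
W_ke_{k+1}=-E_ks_k-W_k\big(\xi_k-\omega_k(s_k)\big).
$$
By (2.8), $-\hat s_{k+1}^\top W_ke_{k+1}\ge\frac12\|e_{k+1}\|$. Hence
$$
\|e_{k+1}\|\le C(a_k+a_{k+1}+\chi_k+\rho_k)\|e_k\|.
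$$
Since $\|z_k\|\le\|\xi_k\|+2\|e_{k+1}\|$ by (2.11), this proves (2.13).

The events are nested, so it suffices to prove (2.14) on $\mathcal A_m$. First let $r\ge2$, so that $q=1$. By (2.7) and (2.9),
$$
\psi_k+\sum_{j<k}a_j\le C\Big(\rho+\sum_{j<m}\chi_j\Big)\qquad(k<m).
$$
Also $a_{m-1}\le\psi_{m-1}$. Sum (2.13) over $k\le m-2$ and use (2.10) for the last two indices.

If $r=1$, then $\Pi_k=0$, and $\psi_k=\gamma_k$ for $k\ge1$. Thus (2.9) and (2.10) give $\tau_k\le C(\chi_{k-2}+\chi_{k-1}+\rho_k)$, where terms with negative indices are omitted. Take square roots and sum. ∎

## 3. Local Superlinear Convergence of Algorithm 1

We control the probability of leaving the events $\mathcal A_k$ through
$$
b_k=\mathbf 1_{\mathcal A_k}\min\{\varepsilon_k,1\},\qquad\varsigma_k=\min\big\{\theta_k^r,\ \theta_k^{r-q}\,\mathbb Eb_k^q\big\}\quad(k\ge1).
$$
By (2.4), $b_0^r\le C\rho$. The second term in the minimum will be used in Section 4.

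**Lemma 3.1.** For $k\ge1$ and $t>0$,
$$
\mathbb P(\mathcal A_k\cap\{\varepsilon_k\ge t\})\le C\varsigma_kt^{-r}+C\rho_k,\qquad\mathbb Eb_k^p\le C(\varsigma_k+\rho_k).\tag{3.1}
$$

*Proof.* Put $\bar b_k=\mathbf 1_{\mathcal B_{k-1}}\sigma_k/(\sigma_{k-1}+\|z_{k-1}\|)\le\theta_k$. On the event in (3.1), inequality (2.11) gives $\|\xi_{k-1}-z_{k-1}\|\le2\sigma_k/t$. Since $\sigma_{k-1}\le C\rho_k$ on $\mathcal B_{k-1}$, Lemma 2.3(ii) bounds the probability by $Ct^{-r}\mathbb E\bar b_k^r+C\rho_k$.

On $\mathcal B_{k-1}$, the event $\|\xi_{k-1}\|\le\sigma_{k-1}$ has conditional probability at least $c$. It implies $\mathcal A_k$ and, by (2.11), $b_k\ge\bar b_k/2$. Hence $\mathbb E\bar b_k^q\le C\mathbb Eb_k^q$, and so $\mathbb E\bar b_k^r\le C\varsigma_k$. This proves the first inequality. Integrating it against $pt^{p-1}$ over $(0,1)$ proves the second. ∎

The errors $\gamma_k$ need not be summable, so the usual bounded deterioration argument does not control $\psi_k$. However, the noise also randomizes the step directions, and random directions reduce the matrix error. The latter effect is familiar from randomized quasi-Newton updates [9, 10]. We combine it with a negative-drift moment argument of a standard kind (cf. [15]).

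**Lemma 3.2.** Let $0<\eta<\delta$ and $0\le l\le m\le\infty$, with $l$ finite. Outside an event of probability at most $C\eta^{-p}\sum_{k=l}^m\mathbb Eb_k^p$, the following hold for all integers $l\le i\le j\le m$:
$$
b_j\le\eta;\qquad\chi_j\le\eta\ \text{ on }\mathcal B_j;\qquad\psi_j\le\psi_i+C(\eta+\rho_i)\ \text{ on }\mathcal A_{j+1}.\tag{3.2}
$$
Consequently, for finite $m$,
$$
\mathbb P(\mathcal A_{m+1}^c)\le C\Big(\rho+\sum_{k=1}^m\varsigma_k\Big).\tag{3.3}
$$

*Proof.* We first construct a lower estimate $Y_k$ for the decrease in (2.7). Let $\Gamma$ be a large constant, to be fixed below. The matrix $U_k$ differs from an $\mathcal F_k$-measurable matrix by a multiple of $I$. It therefore has an $\mathcal F_k$-measurable top unit eigenvector $v_k$, and
$$
U_k\succeq(\psi_k/r)\,v_kv_k^\top.
$$
Set $Y_k=0$ outside $\mathcal B_k$. On $\mathcal B_k$, distinguish two cases.

If $\|z_k\|>\Gamma\sigma_k$, set $Y_k=\Gamma\varepsilon_k$. Then $Y_k\le\tau_k$.

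If $\|z_k\|\le\Gamma\sigma_k$, consider
$$
\mathcal G_k=\{\|z_k-\xi_k-\sigma_kv_k\|\le\sigma_k/10\}.
$$
By Lemma 2.3(iii), $\mathbb P_k(\mathcal G_k)\ge c'$ for some $c'=c'(\Gamma)>0$. Set $Y_k=(\Gamma/c')\varepsilon_k\mathbf 1_{\mathcal G_k}$. On $\mathcal G_k\cap\mathcal A_{k+2}$, (2.11) gives $\|e_{k+1}-\sigma_kv_k\|\le0.21\sigma_k$. By (2.8), $|v_k^\top\hat s_{k+1}|\ge1/2$. The first inequality in (2.13) then yields $a_k+a_{k+1}\ge\psi_k/(8r)$.

Put $\Gamma'=8r\Gamma/c'$. In both cases, $Y_k$ is $\mathcal F_{k+1}$-measurable, $\mathbb E_kY_k\ge\Gamma\varepsilon_k$, $Y_k\le\Gamma'\varepsilon_k$, and
$$
Y_k\le C_1(a_k+a_{k+1}+\chi_k+\rho_k)\qquad\text{on }\mathcal A_{k+2}\cap\{\psi_k\ge\Gamma'\varepsilon_k\}.
$$

Suppose that $\mathcal A_{j+1}$ occurs and that $\psi_k\ge\Gamma'\varepsilon_k$ for $i<k\le j$. Sum (2.7), using (2.9) and $\sum_{k=i}^{j-1}a_k\ge\frac12\sum_{k=i+1}^{j-2}(a_k+a_{k+1})$. This gives
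$$
\psi_j-\psi_i\le C_2\sum_{k=i}^j\chi_k-\frac1{2C_1}\sum_{k=i+1}^{j-2}Y_k+C\rho_i,\tag{3.4}
$$
where $C_2$ does not depend on $\Gamma$. Define
$$
X_k=\mathbf 1_{\mathcal B_k}\big(C_2\chi_k-Y_k/(2C_1)\big).
$$
By Lemma 2.3(i), we can fix $\Gamma$ so that $\mathbb E_kX_k\le-b_k$ and $\mathbb E_k|X_k|^p\le Cb_k^p$ on $\mathcal B_k$.

Let $Z_l=0$ and $Z_{k+1}=\max\{Z_k+X_k,0\}$. Then $Z_{k+1}\ge X_i+\dots+X_k$ for $l\le i\le k$. On $\mathcal B_k$, Taylor's formula gives
$$
\mathbb E_kZ_{k+1}^p-Z_k^p\le-pZ_k^{p-1}b_k+CZ_k^{p-2}b_k^2+Cb_k^p\le Cb_k^p.
$$
Outside $\mathcal B_k$, we have $Z_{k+1}=Z_k$. Stopping when $Z_k$ first exceeds $\eta$ shows that
$$
\mathbb P\Big(\sup_{k\le m+1}Z_k>\eta\Big)\le C\eta^{-p}\sum_{k=l}^m\mathbb Eb_k^p.
$$
By Markov's inequality, the same bound applies to the event that $b_k>\eta$ or $\mathbf 1_{\mathcal B_k}\chi_k>\eta$ for some $k\in[l,m]$. We discard these events, which gives the first two claims in (3.2).

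On $\mathcal A_{j+1}$, let $i'$ be the last index in $[i,j]$ with $\psi_{i'}\le\Gamma'\eta$, or let $i'=i$ if there is none. Then (3.4) applies from $i'$ to $j$. Its right-hand side consists of a sum of consecutive $X_k$, at most three further terms $C_2\chi_k$, and $C\rho_{i'}$. It is therefore at most $C(\eta+\rho_i)$. Since $\psi_{i'}\le\psi_i+\Gamma'\eta$, the third claim follows.

Finally, take $l=i=0$, and take $\eta$ to be a constant so small that $\psi_0+C(\eta+\rho)\le\delta$. By induction on $j$, (3.2) implies $\mathcal B_j$ and $\mathcal A_{j+1}$ for all $j\le m$. Lemma 3.1 gives (3.3). ∎

**Theorem 3.3.** Let Assumptions 1.1, 1.2 and 2.1 hold, and let $\rho\le\rho_0$. For either smoothing scheme, the following statements hold.

(i) For every $K\ge0$,
$$
\mathcal P(K)\le C\Big(\rho+\sum_{k=1}^{K+1}Q_k^{-r/2}\Big).
$$

(ii) If $\Sigma:=\sum_{k\ge1}Q_k^{-r/2}<\infty$, then, with probability at least $1-C(\rho+\Sigma)$, condition (1.2) holds for all $k$ and $x_k\to x^\star$ Q-superlinearly.

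*Proof.* (i) On $\mathcal A_{K+2}\setminus\Omega_0$, Lemmas 2.4 and 2.5 show that the two runs agree and that no index $k\le K$ fails. Apply (3.3) with $\varsigma_k\le\theta_k^r=Q_k^{-r/2}$.

(ii) The event $\bigcap_k\mathcal A_k\setminus\Omega_0$ has the stated probability, and no failure occurs on it. By Lemma 3.1, $\sum_k\mathbb Eb_k^p<\infty$. Hence, almost surely, for every rational $\eta\in(0,\delta)$ there is an $l$ for which (3.2) holds with $m=\infty$.

On our event, it follows that $\chi_k\to0$ and $\limsup\psi_k\le\liminf\psi_k$. Thus $\gamma_k\to0$ by (2.9), and $a_k\to0$ by (2.7). Now (2.12) and (2.13) give $\|e_{k+1}\|/\|e_k\|\to0$. ∎

## 4. Lower Bounds on the Sampling Numbers of Algorithm 1

For $k\ge1$ and a constant $M\ge3$, define
$$
\mathcal S_k=\mathcal A_k\cap\{\|z_k\|\le M\sigma_k,\ \varepsilon_k\le M\theta_k\},\qquad\pi_k=\mathbb P(\mathcal S_k).
$$
On $\mathcal S_k$, the next error is typically of the size of the sampling noise. We first show that these iterations account for a fixed share of all relative errors. Put
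$$
\varpi_0=\rho^{q/r},\qquad\varpi_k=\theta_k^q\pi_k\quad(k\ge1).
$$

**Lemma 4.1.** The constant $M$ can be chosen so that, for every $m\ge0$,
$$
\sum_{k=0}^m\mathbb E\big[b_k^q+\mathbf 1_{\mathcal A_k}\tau_k^q+\mathbf 1_{\mathcal A_{k+1}}\chi_k^q\big]\le C\sum_{k=0}^m\varpi_k.\tag{4.1}
$$

*Proof.* Lemma 2.3(i) gives $\mathbb E[\mathbf 1_{\mathcal A_{k+1}}\chi_k^q]\le C\mathbb Eb_k^q$. With $V_m=\sum_{k=0}^m\mathbb Eb_k^q$, inequality (2.14) yields
$$
\sum_{k=0}^m\mathbb E[\mathbf 1_{\mathcal A_k}\tau_k^q]\le C(\rho^q+V_m).
$$
It remains to bound $V_m$. If $\|z_k\|>M\sigma_k$, then $\varepsilon_k<\tau_k/M$. Thus, for $k\ge1$,
$$
b_k^q\le M^{-q}\mathbf 1_{\mathcal A_k}\tau_k^q+b_k^q\mathbf 1_{\{\varepsilon_k>M\theta_k\}}+(M\theta_k)^q\mathbf 1_{\mathcal S_k}.
$$
By Lemma 3.1 and $q<r$, the middle term has expectation at most
$$
C\int_0^1qt^{q-1}\Big(\frac{\varsigma_k}{\max\{t,M\theta_k\}^r}+\rho_k\Big)dt\le C\varsigma_k(M\theta_k)^{q-r}+C\rho_k\le CM^{q-r}\mathbb Eb_k^q+C\rho_k.
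$$
Summing, and using $b_0^q\le C\varpi_0$, we obtain
$$
V_m\le C\varpi_0+C(M^{-q}+M^{q-r})V_m+M^q\sum_{k=1}^m\varpi_k,
$$
with $C$ independent of $M$. Choose $M$ so that the coefficient of $V_m$ on the right is at most $1/2$. ∎

Fix this $M$. Each occurrence of $\mathcal S_k$ carries a definite risk of negative curvature.

**Lemma 4.2.** Under Assumption 2.2, for every $K\ge1$,
$$
\sum_{k=1}^{K-1}\theta_k^r\pi_k\le C\big(\mathcal P(K)+\rho\big).\tag{4.2}
$$

*Proof.* We construct an event $\mathcal T_k\subseteq\mathcal S_k$ on which the first failure occurs at index $k$ or $k+1$. We first select $j\in\{k,k+1\}$ such that
$$
\sigma_j/M\le\|e_j\|\le\sigma_j/\delta.\tag{4.3}
$$
If $\varepsilon_k>\delta$, take $j=k$. Otherwise, take $j=k+1$, fix a unit vector $v$, and require
$$
\|z_k-\xi_k-\sigma_{k+1}v\|\le\sigma_{k+1}/2.
$$
Since $\sigma_k\le C\rho_k$ in this case, Lemma 2.3(iii) shows that the requirement has conditional probability at least $c\theta_{k+1}^r-C\rho_k$. It implies $\|\xi_k-z_k\|\le2\delta\|e_k\|$, so Lemma 2.6 applies. By (2.11),
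$$
0.45\,\sigma_{k+1}\le\|e_{k+1}\|\le1.65\,\sigma_{k+1},
$$
which gives (4.3). In both cases, (2.8) holds at all indices below $j$, and $\chi_{j-1}=\mathcal O(\delta)$.

Next require
$$
\|\xi_j+\tfrac34e_j\|\le0.01\|e_j\|,\qquad\|\xi_{j+1}\|\le0.01\|e_j\|.\tag{4.4}
$$
By (4.3), $\sigma_{j+1}\le\sigma_j$, and two applications of Lemma 2.3(iii), this has conditional probability at least $c$. Let $\mathcal T_k$ be the part of $\mathcal S_k$ on which all the requirements hold. Regularity gives $\theta_{k+1}\ge\theta_k/\sqrt\Lambda$, so
$$
\mathbb P(\mathcal T_k)\ge c\,\theta_k^r\pi_k-C\rho_k.\tag{4.5}
$$

On $\mathcal T_k$ we have $\|\xi_j\|\le\|e_j\|=\mathcal O(\delta)\|s_{j-1}\|$. By (2.5) and (2.6), index $j-1$ does not fail and $\|E_j\|=\mathcal O(\delta)$. Whatever step size $t_j\in(0,1]$ is selected, (2.5) and (4.4) give
$$
\|d_j+\tfrac14e_j\|\le0.02\|e_j\|,\qquad\Big\|y_j-\frac{3-t_j}4e_j\Big\|\le0.05\|e_j\|.
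$$
Consequently,
$$
y_j^\top s_j\le t_j\big(-\tfrac18+0.015+0.0125+0.001\big)\|e_j\|^2<0.
$$

Thus the first failure of the restricted run is at $j$, and each outcome belongs to at most two of the events $\mathcal T_k$. The hypotheses of Lemma 2.4 hold with $L=M$. Outside $\Omega_0$, the original run therefore also fails at $j$. Hence
$$
\sum_{k=1}^{K-1}\mathbb P(\mathcal T_k)\le2\big(\mathcal P(K)+\mathbb P(\Omega_0)\big).
$$
Together with (4.5), this proves (4.2). ∎

We can now prove the main result.

**Theorem 4.3.** Let Assumptions 1.1, 1.2, 2.1 and 2.2 hold. There is a constant $\nu_0>0$, depending only on $n,f,\zeta,c_1,\Lambda$, such that the following statements hold for either smoothing scheme whenever $\rho\le\nu\le\nu_0$.

(i) If $K\ge1$ and $\mathcal P(K)\le\nu$, then
$$
N_{k-1}\ge D^{-2}\Big(\frac{ck}\nu\Big)^{2k/r}\qquad(1\le k\le K),\tag{4.6}
$$
and
$$
\sum_{k=1}^K(N_{k-1}D^2)^{-r/(2k)}\le C\nu.\tag{4.7}
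$$

(ii) If $\mathcal P(\infty)\le\nu$, then $\sum_{k\ge1}(N_{k-1}/N_k)^{r/2}<\infty$.

*Proof.* (i) Take $\nu_0\le\rho_0$. By Lemma 4.2 and $\pi_k\le1$,
$$
\sum_{k=0}^{K-1}\varpi_k^{r/q}\le\rho+\sum_{k=1}^{K-1}\theta_k^r\pi_k\le C\nu.\tag{4.8}
$$

We first show that $\mathcal A_K$ is likely. Define the nonincreasing weights $\vartheta_0=1$ and $\vartheta_k=\sup_{j\ge k}\theta_j^{r-q}$ for $k\ge1$. Regularity gives
$$
\theta_k^{r-q}\le\vartheta_k\le C\theta_k^{r-q}.
$$
Since (4.1) holds for every partial sum, summation by parts yields
$$
\sum_{k=1}^{K-1}\varsigma_k\le\sum_{k=0}^{K-1}\vartheta_k\,\mathbb Eb_k^q\le C\sum_{k=0}^{K-1}\vartheta_k\varpi_k\le C\Big(\rho^{q/r}+\sum_{k=1}^{K-1}\theta_k^r\pi_k\Big)\le C\nu^{q/r}.
$$
By (3.3), we can choose $\nu_0$ so that $\mathbb P(\mathcal A_K)\ge1/2$.

For $1\le k\le K$, let $\lambda_k=(\sigma_{k-1}/\|e_0\|)^{1/k}$. This number is deterministic. On $\mathcal A_k$, (2.12) gives
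$$
\lambda_k^k=b_{k-1}\prod_{j=0}^{k-2}\frac{\|e_{j+1}\|}{\|e_j\|}\le b_{k-1}\prod_{j=0}^{k-2}2(\tau_j+\chi_j).
$$
Apply the arithmetic–geometric mean inequality to the $q$-th powers of these $k$ factors, and integrate over $\mathcal A_k$. Since $\mathbb P(\mathcal A_k)\ge1/2$, Lemma 4.1 gives
$$
\lambda_k^q\le\frac Ck\sum_{j=0}^{k-1}\varpi_j.\tag{4.9}
$$
Jensen's inequality and (4.8) now give $\lambda_k^r\le C\nu/k$. As $\|e_0\|\le CD$, this is (4.6).

Hardy's inequality, with the exponent $r/q\ge2$, states that
$$
\sum_{k=1}^K\Big(\frac1k\sum_{j=0}^{k-1}\varpi_j\Big)^{r/q}\le\Big(\frac r{r-q}\Big)^{r/q}\sum_{j=0}^{K-1}\varpi_j^{r/q}.
$$
With (4.8) and (4.9), it gives $\sum_{k\le K}\lambda_k^r\le C\nu$. This proves (4.7).

(ii) The preceding argument applies to every $K$, so $\sum_k\lambda_k^r<\infty$. By regularity,
$$
\lambda_k^k=\varepsilon_0\prod_{j=1}^{k-1}\theta_j\ge\varepsilon_0\big(\theta_k/\sqrt\Lambda\big)^k.
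$$
Thus $\theta_k\le\sqrt\Lambda\,\varepsilon_0^{-1/k}\lambda_k$, and $\sum_k\theta_k^r<\infty$. ∎

**Corollary 4.4.** Let Assumptions 1.1, 1.2 and 2.1 hold.

(i) Let $\rho\le\nu_0$ and $N_k=N_0\prod_{j=1}^k\lceil Aj^\alpha\rceil$, where $A\ge1$ and $\alpha\ge0$. If $\alpha\le2/r$, then $\mathcal P(\infty)>\nu_0$, however large $A$ and $N_0$ are. If $\alpha>2/r$, then the probability that (1.2) always holds and the convergence is Q-superlinear tends to one as $\rho\to0$ and $A\to\infty$.

(ii) Let $K\ge1$, $0<\nu\le\nu_0$ and $D+\|H_0-\nabla^2f(x^\star)\|\le c\nu$, with $c$ sufficiently small. Among regular schedules with $\rho\le\nu$ and $\mathcal P(K)\le\nu$, the least value of $N_0+\dots+N_{K+1}$ lies between
$$
D^{-2}(cK/\nu)^{2K/r}\qquad\text{and}\qquad D^{-2}(CK/\nu)^{2(K+2)/r}.
$$

*Proof.* (i) For $\alpha\le2/r\le2$, the schedule is regular with constant $4$, and $\sum_kQ_k^{-r/2}$ diverges. Apply Theorem 4.3(ii). For $\alpha>2/r$, the series is at most $A^{-r/2}\sum_kk^{-\alpha r/2}$. Apply Theorem 3.3(ii).

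(ii) The lower bound is (4.6). For the upper bound, take $N_k=\lceil D^{-2}\rceil Q^{k+1}$ with $Q=\lceil(C'K/\nu)^{2/r}\rceil$. For a sufficiently large constant $C'$, we have $\rho\le\nu$, and Theorem 3.3(i) gives $\mathcal P(K)\le\nu$. ∎

## 5. Discussions and conclusions

### 5.1. Comparison with finite differences

Let $g^{\mathrm{FD}}(x)$ be the forward-difference gradient with a constant radius $\Delta$. Each row of its Jacobian differs from the corresponding row of $\nabla^2f(x)$ by at most $L_H\Delta/2$ in norm. Hence, for all $x,s\in\mathbb R^n$,
$$
\big(g^{\mathrm{FD}}(x+s)-g^{\mathrm{FD}}(x)\big)^\top s\ge\big(\mu-\tfrac12\sqrt n\,L_H\Delta\big)\|s\|^2.
$$
Any sufficiently small radius fixed in advance therefore gives (1.2) for every nonzero step. The gradient estimates for $K$ updates cost $(n+1)(K+1)$ function values.

Under the hypotheses of Corollary 4.4(ii), with $\nu$ and $x_0$ fixed, either smoothing scheme needs $K^{(2/r+o(1))K}$ values for the same number of updates. This supports, by a lower bound, the preference for finite differences that Liu and Fan inferred from sufficient conditions.

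### 5.2. Conclusions

For regular prescribed schedules and an accurate start near a strictly complementary $r$-sparse minimizer, the curvature condition under smoothing is governed by the series $\sum_k(N_{k-1}/N_k)^{r/2}$. The criterion resembles the Dvoretzky–Erdős test [7] for close returns of a random walk. Here the harmful event is that an iterate lands unusually close to the solution.

The scope of the result has limits. The failure level $\nu_0$ depends on the problem, and we do not prove that failure is almost sure. We do not track how the constants depend on $n$. We also do not claim that a method which skips bad pairs fails to converge. Irregular or adaptive sample sizes, directions shared between iterations, and problems with $\nabla f(x^\star)=0$ are not covered and may behave differently.
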